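\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vw}{\mathbf{w}}

\begin{document}

\title{Why does dictionary learning uniquely \\ recover sparse data? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hillar and Sommer proved that a fixed finite list of sparse vectors suffices to identify, up to permutation and scaling, every dictionary obeying the spark condition. We give a short proof of their theorem. The idea is to decode the columns of a competing dictionary with the true one. The resulting $m$ codes span $\R^m$, so they form a basis, and uniqueness of coordinates forces each of them onto an axis. This replaces both the induction of the original proof and the incidence count of a later one. As a supplement, we show that $m(km+1)$ random $k$-sparse vectors almost surely identify all such $m$-column dictionaries at once.
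\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} dictionary learning \cite{OF} seeks a small collection of vectors from which each point of a dataset can be assembled using only a few. The learned vectors are often read as features of whatever produced the data. Such a reading presumes that no essentially different collection explains the data equally well.

To make this precise, fix integers $1\le k<m$, and call $\va\in\R^m$ \textit{$k$-sparse} if at most $k$ of its entries are nonzero.\footnote{The restriction $k<m$, also made in \cite{HS}, is needed: for $k=m>1$ every vector is $k$-sparse, and any change of basis gives another coding.} The data are $Y=\{A\va_1,\ldots,A\va_N\}$, where the \textit{dictionary} $A\in\R^{n\times m}$ and the $k$-sparse \textit{codes} $\va_i$ are unknown. Even a known $A$ determines all $k$-sparse codes only if it obeys the \textit{spark condition}:
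\begin{equation}\label{spark}
\va\mapsto A\va \ \text{ is injective on the $k$-sparse vectors.}
\end{equation}
Reordering or rescaling the columns of $A$, with the opposite change in the codes, leaves $Y$ intact. The most one can ask for is therefore the following.

\begin{definition}\label{unique}
The dataset $Y$ has a \textit{unique sparse coding} if, whenever $B\in\R^{n\times m}$ and $k$-sparse $\vb_i\in\R^m$ satisfy
\begin{equation}\label{other}
A\va_i=B\vb_i,\qquad i=1,\ldots,N,
\end{equation}
there are a permutation matrix $P$ and an invertible diagonal matrix $D$ with $A=BPD$ and $\vb_i=PD\va_i$ for all $i$.
\end{definition}

Nothing is assumed about $B$ except its size. In particular, $B$ need not satisfy (\ref{spark}).

\begin{problem}
Find codes $\va_1,\ldots,\va_N$ that give $Y$ a unique sparse coding for every $A$ satisfying (\ref{spark}).
\end{problem}

Table \ref{tab} lists some solutions. The first is the main theorem of \cite{HS}, and our purpose is to prove it simply.

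\begin{table}[!t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Source & Codes & Samples $N$ \\ \hline
\cite{HS}; Theorem \ref{main} & general position & $k\binom{m}{k}^2$ \\
\cite{GH} & general position & $m(k-1)\binom{m}{k}+m$ \\
Corollary \ref{poly} & random (probability one) & $m(km+1)$ \\ \hline
\end{tabular}
\caption{Sample sizes that work simultaneously for all dictionaries satisfying the spark condition.}
\label{tab}
\end{table}

\begin{theorem}[Hillar and Sommer]\label{main}
There are $N=k\binom{m}{k}^2$ $k$-sparse vectors $\va_1,\ldots,\va_N\in\R^m$ such that, for every $n$ and every $A\in\R^{n\times m}$ satisfying (\ref{spark}), the dataset $\{A\va_1,\ldots,A\va_N\}$ has a unique sparse coding.
\end{theorem}

An earlier theorem of Aharon, Elad, and Bruckstein \cite{AEB} places conditions on both codings. The proof in \cite{HS} removes the conditions on the second coding in two stages. A brief pigeonhole argument shows that each span of $k$ columns of $A$ is also a span of $k$ columns of $B$. The real work is to pass from these spans to single columns. In \cite{HS} this is an induction on $k$, each step of which establishes a bijection between supports, transfers linear independence to $B$, and intersects spans to build a bijection between smaller supports.

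The closest later work is that of Garfinkle and Hillar \cite{GH}, who also treat noise and oversized $B$. They use a family of supports that isolates each index by intersection, and that is \textit{regular}: every index lies in the same number of supports. Even without noise, their route requires computing intersections of spans for $A$, comparing these with intersections of supports for $B$, and counting incidences between supports and columns.

We keep the pigeonhole stage of \cite{HS} and borrow the intersection property of \cite{GH}. What is new is the second stage, which we move from the data space $\R^n$ to the code space $\R^m$. There the columns of $B$ become a \textit{basis}, and the theorem follows from uniqueness of coordinates. We need no induction, no matching of supports, no formula for intersections of spans, and no incidence count. Regularity becomes unnecessary as well.

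Two related ideas deserve mention. When the two codings differ by an invertible matrix from the outset, intersecting supports is a familiar way to isolate columns; see Cohen and Gillis \cite{CG} and Lachapelle et al.\ \cite{L}. Our observation is that such a matrix can be produced for an overcomplete $A$ and an arbitrary $B$. Also, Peng, Kleinberg, and Garg \cite{PKG} expand the columns of one dictionary sparsely in another. They expand in the opposite direction, assume a spark-type condition on both dictionaries, and use Hall's theorem to compare dictionaries of different sizes and sparsities.

Section \ref{det} contains the entire proof of Theorem \ref{main}. Sections \ref{stat} and \ref{prob}, on which that proof does not depend, state and prove a probabilistic version with polynomially many samples. Section \ref{disc} discusses the scope of the method.

\section{Deterministic uniqueness theorem}\label{det}

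Write $[m]=\{1,\ldots,m\}$, and let $\binom{[m]}{k}$ be the family of its $k$-element subsets. The standard basis of $\R^m$ is $\ve_1,\ldots,\ve_m$, and the $j$th column of a matrix $M$ is $M_j$. For $S\subseteq[m]$, let $\R^S$ be the space of vectors in $\R^m$ that vanish outside $S$. If $|S|=k$ and $A$ satisfies (\ref{spark}), then $A$ maps $\R^S$ isomorphically onto $A\R^S$.

As in \cite{GH}, a family $\HH\subseteq\binom{[m]}{k}$ has the \textit{singleton intersection property} (SIP) if each $\{i\}\subseteq[m]$ is an intersection of members of $\HH$. Since $k<m$, the full family $\binom{[m]}{k}$ has the SIP, and it is the only family needed for Theorem \ref{main}.

\begin{lemma}[Main Lemma]\label{key}
Let $A,B\in\R^{n\times m}$, where $A$ satisfies (\ref{spark}), and let $\HH\subseteq\binom{[m]}{k}$ have the SIP. Suppose that for each $S\in\HH$, the space $A\R^S$ is spanned by some of the columns of $B$. Then $A=BPD$ for a permutation matrix $P$ and an invertible diagonal matrix $D$.
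\end{lemma}

We first deduce the theorem, as in \cite{HS}.

\begin{IEEEproof}[Proof of Theorem \ref{main}]
For each $S=\{s_1<\cdots<s_k\}\subseteq[m]$, take the codes
\[
t\,\ve_{s_1}+t^2\ve_{s_2}+\cdots+t^k\ve_{s_k},\qquad t=1,\ldots,k\tbinom{m}{k}.
\]
By Vandermonde's determinant, any $k$ of them span $\R^S$.

Suppose (\ref{other}) holds, and fix $S$. Of the $k\binom{m}{k}$ vectors $\vb_i$ that belong to these codes, some $k$ lie in a common $\R^T$ with $|T|=k$, by the pigeonhole principle. Hence $A\R^S\subseteq B\R^T$. The left side has dimension $k$ and the right side has dimension at most $k$, so they are equal. Lemma \ref{key} now gives $A=BPD$. Finally, $A\va_i=B\vb_i=A(D^{-1}P^{-1}\vb_i)$, so $\vb_i=PD\va_i$ by (\ref{spark}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{key}]
Decode each column of $B$ using $A$: let $\vc_j$ be the $k$-sparse solution of $A\vc_j=B_j$, which is unique by (\ref{spark}), and put $\vc_j=\mathbf 0$ if there is none.

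For $S\in\HH$, the inverse of the isomorphism $\R^S\to A\R^S$ sends each column $B_j\in A\R^S$ to $\vc_j$. Therefore:
\begin{equation}\label{spanned}
\text{$\R^S$ is spanned by some of the vectors $\vc_j$.}
\end{equation}
The sets $S\in\HH$ cover $[m]$, so the $m$ vectors $\vc_1,\ldots,\vc_m$ span $\R^m$. \textit{They are thus a basis.} In particular none is zero, and $A\vc_j=B_j$ for every $j$.

Fix $i$, and pick any $\vc_{\sigma(i)}$ that has a nonzero coefficient in the expansion of $\ve_i$ in this basis. Whenever $i\in S\in\HH$, statement (\ref{spanned}) expands $\ve_i$ using only basis vectors from $\R^S$. Expansions are unique, so $\vc_{\sigma(i)}\in\R^S$. By the SIP, $\vc_{\sigma(i)}$ vanishes outside $\{i\}$; that is, $\ve_i=d_i\vc_{\sigma(i)}$ with $d_i\neq0$. No two $\ve_i$ are parallel, so $\sigma$ is a permutation. Applying $A$ gives $A_i=d_iB_{\sigma(i)}$ for all $i$, which says that $A=BPD$.
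\end{IEEEproof}

This completes the proof of Theorem \ref{main}. The same words apply to any codes that include, for each $S$ in a family with the SIP, more than $(k-1)\binom{m}{k}$ vectors of $\R^S$ of which any $k$ are linearly independent. In particular, they also give the second row of Table \ref{tab}, using the $m$ supports described in the next section.

\begin{example}
The step ``they are thus a basis'' is where the size of $B$ matters. Take $k=2$, let $A$ be the $3\times3$ identity, and give $B$ the four columns $\ve_1$, $\ve_2$, $\ve_1+\ve_3$, $\ve_2+\ve_3$. Each coordinate plane is spanned by two of them. However, $\ve_3$ now has two different expansions, and no column of $B$ is parallel to it.
\end{example}

\section{Statements of probabilistic results}\label{stat}

The probabilistic theorems of \cite{HS} use $(k+1)\binom{m}{k}$ random codes, and they either fix $A$ in advance or exclude a null set of dictionaries. Whether polynomially many samples can suffice in general is raised in \cite{GH}. Polynomial bounds are known when $A$ has full column rank \cite{CG}, and under restricted isometry and distributional assumptions \cite{AV}. For exact data, the spark condition alone turns out to be enough.

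\begin{definition}
A \textit{random code on $S$} is a vector of $\R^S$ whose entries indexed by $S$ are independent and uniform in $[0,1]$.
\end{definition}

\begin{theorem}\label{rand}
Let $\HH\subseteq\binom{[m]}{k}$ have the SIP, and independently draw $km+1$ random codes on each $S\in\HH$. With probability one, these codes give $Y$ a unique sparse coding for every $n$ and every $A\in\R^{n\times m}$ satisfying (\ref{spark}).
\end{theorem}

Following \cite{GH}, arrange $[m]$ in a cycle and take its $m$ intervals of length $k$. For $j\ne i$, deleting $j$ leaves a path on $m-1\geq k$ points, so some interval contains $i$ but not $j$. This family thus has the SIP, and we obtain the following.

\begin{corollary}\label{poly}
Theorem \ref{main} holds with $N=m(km+1)$.
\end{corollary}

\section{Proofs of probabilistic results}\label{prob}

We replace the pigeonhole principle with a count of parameters, a point of view applied to dictionary learning in \cite{STW}. We use one standard fact \cite[Ch.~VIII]{Lang}: a field generated over $\Q$ by $r$ numbers contains no $r+1$ algebraically independent numbers.

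\begin{IEEEproof}[Proof of Theorem \ref{rand}]
There are countably many nonzero rational polynomials, and each vanishes on a null set. With probability one, then, the numbers drawn are algebraically independent over $\Q$. Fix such an outcome, and suppose that (\ref{spark}) and (\ref{other}) hold. Fix $S\in\HH$ and put $U=A\R^S$. It suffices to show that $U$ is spanned by columns of $B$, since we may then finish as in the proof of Theorem \ref{main}. Number the codes drawn on $S$ as $\va_1,\ldots,\va_L$, where $L=km+1$, and let $\vs_\ell\in\R^k$ list the entries of $\va_\ell$ on $S$.

We first reduce to $k+1$ dimensions. Since $A$ is injective on $\R^S$, there is a linear map $Q:\R^n\to\R^k$ with $QA\va_\ell=\vs_\ell$ for all $\ell$. Choose also a linear functional $\lambda$ that vanishes on $U$ but on no column of $B$ outside $U$. This is possible because the space of functionals vanishing on $U$ is not a finite union of proper subspaces. Let $M$ be the $(k+1)\times m$ matrix with columns $M_j=(QB_j,\lambda(B_j))$, so that
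\begin{equation}\label{proj}
M\vb_\ell=(\vs_\ell,0),\qquad \ell=1,\ldots,L.
\end{equation}
After rescaling the columns of $B$, and the $\vb_\ell$ inversely, we may assume that every nonzero column of $M$ has an entry equal to $1$. The field $K$ generated by the entries of $M$ then has at most $km$ generators over $\Q$.

For some $\ell$, the entries of $\vs_\ell$ are linearly independent over $K$. Otherwise, one entry of each $\vs_\ell$ would be a $K$-linear combination of its other entries. All $kL$ entries would then lie in a field with at most $km+(k-1)L=kL-1$ generators, contradicting their algebraic independence.

Fix this $\ell$, choose $T\in\binom{[m]}{k}$ with $\vb_\ell\in\R^T$, and let $M_T$ be the $(k+1)\times k$ submatrix of $M$ with columns indexed by $T$. If $\vw\in K^{k+1}$ satisfies $\vw^\top M_T=0$, then $\vw$ is orthogonal to $(\vs_\ell,0)$ by (\ref{proj}), and so $w_1=\cdots=w_k=0$. The left kernel of $M_T$ over $K$ is nonzero, so it is exactly the last coordinate axis. Thus $M_T$ has last row zero and rank $k$. The first property puts the columns $B_j$, $j\in T$, inside $U$, and the second makes them linearly independent. Hence they span $U$.
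\end{IEEEproof}

\section{Discussion}\label{disc}

We have reduced the Hillar--Sommer theorem to the pigeonhole principle and two facts about bases: $m$ vectors that span $\R^m$ are a basis, and coordinates in a basis are unique.

\textit{What the argument uses:} The proof of Lemma \ref{key} is valid over any field. It also needs $A$ to be injective only on the union of the spaces $\R^S$ with $S\in\HH$, provided the $\vc_j$ are sought in that union. For exact data and dictionaries of equal size, it therefore shows that the regularity hypothesis in \cite[Lemma 1]{GH} can be dropped.

\textit{What it leaves open:} We have not reproved the noise bounds of \cite{GH} or their results on oversized dictionaries. Theorem \ref{rand} relies on exact algebraic independence, and it supplies neither an error bound nor an algorithm. We do not know the least $N$ for which Theorem \ref{main} holds.

\begin{thebibliography}{10}

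\bibitem{OF}
B.~A. Olshausen and D.~J. Field, ``Emergence of simple-cell receptive field properties by learning a sparse code for natural images,'' \emph{Nature}, vol.~381, pp.~607--609, 1996.

\bibitem{HS}
C.~J. Hillar and F.~T. Sommer, ``When can dictionary learning uniquely recover sparse data from subsamples?'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, 2015. arXiv:1106.3616.

\bibitem{GH}
C.~J. Garfinkle and C.~J. Hillar, ``On the uniqueness and stability of dictionaries for sparse representation of noisy signals,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~23, 2019. arXiv:1606.06997.

\bibitem{AEB}
M.~Aharon, M.~Elad, and A.~M. Bruckstein, ``On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them,'' \emph{Linear Algebra Appl.}, vol.~416, pp.~48--67, 2006.

\bibitem{CG}
J.~E. Cohen and N.~Gillis, ``Identifiability of complete dictionary learning,'' \emph{SIAM J. Math. Data Sci.}, vol.~1, no.~3, pp.~518--536, 2019.

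\bibitem{L}
S.~Lachapelle, T.~Deleu, D.~Mahajan, I.~Mitliagkas, Y.~Bengio, S.~Lacoste-Julien, and Q.~Bertrand, ``Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning,'' arXiv:2211.14666, 2022.

\bibitem{PKG}
K.~Peng, J.~Kleinberg, and N.~Garg, ``A testable theory of atomic features,'' arXiv:2610.05794, 2026.

\bibitem{AV}
P.~Awasthi and A.~Vijayaraghavan, ``Towards learning sparsely used dictionaries with arbitrary supports,'' arXiv:1804.08603, 2018.

\bibitem{STW}
M.~Sitharam, M.~Tarifi, and M.~Wang, ``An incidence geometry approach to dictionary learning,'' in \emph{Proc. Canadian Conf. Computational Geometry}, 2014.

\bibitem{Lang}
S.~Lang, \emph{Algebra}, rev.\ 3rd~ed. New York: Springer, 2002.

\end{thebibliography}

\end{document}
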